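\documentclass[11pt]{article}

\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,dsfont}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newcommand{\calP}{\mathcal{P}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\xvec}{\boldsymbol{x}}
\newcommand{\yvec}{\boldsymbol{y}}
\newcommand{\Xvec}{\boldsymbol{X}}
\newcommand{\Yvec}{\boldsymbol{Y}}
\newcommand{\Zvec}{\boldsymbol{Z}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\indic}{\mathds{1}}
\DeclareMathOperator{\supp}{supp}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\title{Guessing Races with Unequal Side-Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We ask how often a guesser without side-information finds a secret before a
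guesser who has it, when both guess privately at the same speed and each
plays to be first. For every finite joint distribution, we determine this
probability within a factor of four in terms of tails of conditional
guesswork. For i.i.d.\ pairs with connected support, it is of order
$\sigma^{2n}/\sqrt n$, or $\sigma^{2n}$ in an explicit singular case, where
$\sigma$ is the largest singular value of the matrix
$[\sqrt{P_{XY}(x,y)}]$. Guessing in decreasing order of conditional
probability, with random tie-breaking, can cost the informed guesser up to
half of the exponent. For a symmetric binary Markov secret seen through a
memoryless channel, the exponent is given by Onsager's solution of the
two-dimensional Ising model and has a phase transition. We close with an
application to recovering a partly forgotten password ahead of a thief.
\end{abstract}

\section{Introduction}

In the guessing problem of Massey~\cite{massey} and Arikan~\cite{arikan}, a
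secret $X$ is drawn from a finite set, and a guesser holding
side-information $Y$ tests candidates one at a time until one is correct.
The number of tests is the guesswork. Testing candidates in decreasing order
of $P_{X|Y}$, which we call the \emph{likelihood order}, maximizes the
chance of success before any fixed deadline. Sometimes, however, the
deadline is set by another guesser. The owner of a digital wallet who
remembers part of the password must find the rest before a thief who knows
none of it, and only the first success counts.

Suppose, then, that Bob observes a sequence $\Yvec$ correlated with an
$n$-length secret $\Xvec$, that Alice observes nothing, and that each makes
one private guess per round. Bob will usually win. \emph{How often can Alice
arrange to beat him, and how should he guess to prevent it?} This is a
question about the tails of guesswork, but the two guessers' separate tail
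probabilities do not answer it. Both are looking for the same sequence, and
Alice may aim at the sequences that Bob tends to postpone.

Much is known about a single guesser. Large deviations of guesswork were
studied by Christiansen and Duffy~\cite{cd} and Beirami et
al.~\cite{beirami}. Girish, Motter and Telatar~\cite{gmt} computed the
conditional tail exponents for i.i.d.\ pairs, and our question is prompted
by a step in their proof. The guesswork of a sequence is governed by the
largest entropy among the types that precede its own, and they show that
this may be replaced by the entropy of the type itself without changing the
tail exponents. As we will see, an opponent can exploit the difference.
Salamatian et al.~\cite{salamatian} considered several guessers with
side-information, but with a common goal. The closest competitive model is
the ranking duel of Immorlica et al.~\cite{duel}, who showed that the
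likelihood order can be beaten. Their players are equally informed, so the
value of their game is always $1/2$. Bavly, Heller and
Schreiber~\cite{bavly} allow unequal information, but study the total
welfare of the searchers. We are not aware of earlier estimates for the
value of the race considered here.

In this paper, we first find the exponent for i.i.d.\ sources by counting
types, even when Alice has side-information of her own
(Proposition~\ref{prop:types}). For uninformed Alice, we then determine the
value within a factor of four for an arbitrary finite joint distribution
(Theorem~\ref{thm:oneshot}). For i.i.d.\ pairs with connected support, this
yields the polynomial factor that type-counting misses
(Theorem~\ref{thm:order}). For i.i.d.\ pairs we also show that the
likelihood order with random tie-breaking retains at least half of the
optimal exponent, and that one half is sharp
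(Theorem~\ref{thm:likelihood}). Finally, we obtain the exponent in closed
form for a positively correlated symmetric binary Markov secret observed
through a memoryless channel (Theorem~\ref{thm:ising}). Although the source
is a one-dimensional chain, the exponent has the singularity of the
two-dimensional Ising model. It occurs where the Bhattacharyya parameter of
the channel equals the correlation between adjacent bits.

\section{Preliminaries}

We fix notation, collect the facts about types that we need, and then define
the race and the two quantities that control it.

\subsection{Notation}

Alphabets are finite, logarithms are natural, and $|r|^+=\max\{r,0\}$.
Boldface letters are sequences of length $n$, and $\calP(\calX)$ is the set
of distributions on $\calX$. We write $P$ for $P_{XY}$ and discard symbols
of probability zero. A subscript, as in $\bbE_R$, $H_R(X|Y)$ or $I_R(X;Y)$,
names the underlying distribution, and $D$ denotes the (conditional) KL
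divergence. We call $P$ \emph{connected} if the bipartite graph on $\calX$
and $\calY$ with edge set $\supp(P)$ is connected. For $\lambda\ge0$, the
conditional tilted distribution $P^{(\lambda)}_{X|Y}(\cdot|y)$ is
proportional to $P_{X|Y}(\cdot|y)^\lambda$ on the support of
$P_{X|Y}(\cdot|y)$ and vanishes elsewhere. Positive constants $c,C$, and
those implicit in $O(\cdot)$ and $\Theta(\cdot)$, may depend on the
single-letter distribution but not on $n$.

\subsection{Method of types}

We write $\doteq$ for equality up to factors polynomial in $n$, uniformly
over types. The following facts are in~\cite{ck}. The number of joint types,
which we denote by $\kappa$, is polynomial in $n$. An i.i.d.\ pair has joint
type $R$ with probability $\doteq e^{-nD(R\|P)}$. For $\yvec$ of type $R_Y$,
the sequences $\xvec$ having joint type $R$ with $\yvec$ form a conditional
type class, whose size is at most, and $\doteq$, $e^{nH_R(X|Y)}$.
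Throughout, $R$ and $R'$ range over distributions supported within the
support of the source.

Following~\cite{gmt}, write $R'\succeq R$ if $R'_Y=R_Y$ and
$\bbE_{R'}\log P_{X|Y}(X|Y)\ge\bbE_R\log P_{X|Y}(X|Y)$, and let
\[
g(R)\coloneqq\max_{R'\succeq R}H_{R'}(X|Y).
\]
Entropy is at most cross entropy, and the cross entropy with respect to
$P^{(\lambda)}_{X|Y}$ is no larger under $R'\succeq R$ than under $R$. Hence
\begin{equation}\label{eq:g}
H_R(X|Y)\le g(R)\le-\bbE_R\log P^{(\lambda)}_{X|Y}(X|Y)
\qquad\text{for every }\lambda\ge0.
\end{equation}

\subsection{Guessing races and weighted tails}

Let $(X,Y)\sim P$ and $N=|\calX|$. Alice chooses an ordering of $\calX$, and
Bob chooses one for each $y$. They may randomize, independently of each
other and of $(X,Y)$, and neither sees the other's guesses. Let $G_A$ be the
position of $X$ in Alice's ordering and $G_B$ its position in Bob's ordering
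for $Y$. A tie is settled by a fair coin, so Alice wins with probability
\[
W=\Pr\{G_A<G_B\}+\tfrac12\Pr\{G_A=G_B\}.
\]
Alice maximizes $W$ and Bob minimizes it. This finite zero-sum game has a
value $V$, written $V_n$ for $n$-length sequences. We may describe a
strategy by any finite sequence of guesses: deleting repetitions and
appending the missing symbols gives an ordering and delays no guess.

A \emph{$t$-list} $L$ assigns to each $y$ a set $L(y)\subseteq\calX$ of size
at most $t$. For $a\in\calP(\calX)$ and integers $t\ge0$, define
\[
\phi_a(t)\coloneqq\min_{t\text{-lists }L}\sum_{x,y}a(x)P(x,y)
\indic\{x\notin L(y)\},\qquad
\phi(t)\coloneqq\max_a\phi_a(t),\qquad
\Phi\coloneqq\sum_{t\ge0}\phi(t).
\]
Up to normalization, $\phi_a(t)$ is the probability that the optimal
conditional guesswork exceeds $t$ for the reweighted source $a(x)P(x,y)$. If
$w_1(y)\ge w_2(y)\ge\cdots$ are the numbers $a(x)P(x,y)$ for a given $y$,
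then
\begin{equation}\label{eq:area}
\sum_{t\ge0}\phi_a(t)=\sum_y\sum_i i\,w_i(y).
\end{equation}
Both $\phi_a$ and $\phi$ are non-increasing and vanish for $t\ge N$. By the
minimax theorem,
\begin{equation}\label{eq:dual}
\phi(t)=\min_{\text{random }t\text{-lists }L}\ \max_x\
\Pr\{X=x,\ x\notin L(Y)\},
\end{equation}
where $L$ is independent of $(X,Y)$.

Next, let $M$ be the matrix with entries $\sqrt{P(x,y)}$, let $\sigma$ be
its largest singular value, and let $u,v$ be non-negative unit vectors with
$Mv=\sigma u$ and $M^{\top}u=\sigma v$. The quantity
\begin{equation}\label{eq:E}
E\coloneqq-\log\sigma^2=\min_R\big[D(R\|P)+I_R(X;Y)\big]
\end{equation}
is the R\'enyi mutual information of order $1/2$ of Lapidoth and
Pfister~\cite{lp} and Tomamichel and Hayashi~\cite{th}; the equality is
from~\cite{lp}.

If $P$ is connected, then $u$ and $v$ are unique and positive by the
Perron--Frobenius theorem, and
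\[
Q(x,y)\coloneqq u(x)\sqrt{P(x,y)}\,v(y)/\sigma
\]
is a distribution with marginals $u^2,v^2$ and the same support as $P$.
Multiplying its two conditional distributions gives
\begin{equation}\label{eq:factor}
P(x,y)=\sigma^2\,Q(x|y)\,Q(y|x).
\end{equation}
Consequently,
\[
D(R\|P)+I_R(X;Y)=E+D(R_{X|Y}\|Q_{X|Y}|R_Y)+D(R_{Y|X}\|Q_{Y|X}|R_X).
\]
The last two terms both vanish only if $R/Q$ is a function of $x$ alone and
also of $y$ alone on $\supp(P)$, hence constant. Thus $Q$ is the unique
minimizer in~\eqref{eq:E}. If $P$ is not connected, we define $Q(x|y)$ and
$Q(y|x)$ separately on each component, from the corresponding block of $M$.
Then~\eqref{eq:factor} holds with $\le$ in place of equality.

\section{Value of the guessing race}

We begin with what type-counting gives. In this first result only, Alice
also has side-information $\Zvec$, on which her ordering may depend. The
strategies in the proof are versions of the universal guessers of Arikan and
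Merhav~\cite{am} for Bob and of Merhav and Cohen~\cite{mc} for Alice.

\begin{proposition}[Race exponent for i.i.d.\ sources]\label{prop:types}
Let $(X_i,Y_i,Z_i)$ be i.i.d.\ with distribution $P_{XYZ}$, and let Alice
observe $\Zvec$ and Bob observe $\Yvec$. Then
\[
\lim_{n\to\infty}-\tfrac1n\log V_n
=\min_R\Big[D(R\|P_{XYZ})+\big|H_R(X|Z)-H_R(X|Y)\big|^+\Big].
\]
For constant $Z$, the limit is $E$.
\end{proposition}

\begin{proof}
Condition on the joint type $R$ of the three sequences. By permutation
symmetry, $\Xvec$ given $\Zvec$ is uniform on a conditional type class of
size $N_A\doteq e^{nH_R(X|Z)}$, and $\Xvec$ given $\Yvec$ is uniform on one
of size $N_B\doteq e^{nH_R(X|Y)}$. Hence all strategies satisfy
\[
\Pr\{G_A\le t\mid R\}\le t/N_A,\qquad \Pr\{G_B>N_B/2\mid R\}\ge\tfrac12.
\]
If Bob goes through the conditional type classes in increasing order of
size, then $G_B\le\kappa N_B$. Alice then wins with conditional probability
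at most $\min\{1,\kappa N_B/N_A\}$.

Conversely, let Alice draw each guess independently, by choosing a
conditional type class uniformly and then a uniform element of it. Given the
three sequences, each draw succeeds with probability at least
$1/(\kappa N_A)$, independently of $G_B$. Since
$1-(1-p)^t\ge\frac12\min\{1,pt\}$, she wins with conditional probability at
least $\frac18\min\{1,N_B/(2\kappa N_A)\}$ against any strategy. Averaging
over $R$ gives
\[
V_n\doteq\max_R e^{-nD(R\|P_{XYZ})}\min\{1,N_B/N_A\},
\]
and the claim follows by continuity.
\end{proof}

This argument needs independent letters and loses polynomial factors. The
next theorem has neither limitation. Its main idea is that Alice's past
guesses, together with Bob's, form a list that Bob could have made himself
in twice the time. A single-guesser tail bound therefore controls her chance
of being first in each round.

\begin{theorem}[Value for an arbitrary joint distribution]
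\label{thm:oneshot}
For every $P\in\calP(\calX\times\calY)$,
\begin{equation}\label{eq:four}
\tfrac14\Phi\le V\le4\Phi.
\end{equation}
Moreover,
\begin{equation}\label{eq:spectral}
\frac{\sigma^2}{4(1+\log N)}\le V\le(1+\log N)\,\sigma^2.
\end{equation}
Alice secures the lower bound in~\eqref{eq:spectral} by drawing her guesses
independently from $u^2$, and Bob secures the upper bound by guessing in
decreasing order of $Q(x|y)$.
\end{theorem}

\begin{proof}
Let Alice draw independent guesses $\hat X_t\sim a_t$ for $t=1,\dots,N$, and
fix any strategy for Bob. Let $L_t(y)$ consist of
$\hat X_1,\dots,\hat X_{t-1}$ and Bob's first $t-1$ guesses on observing
$y$. This is a random $(2t-2)$-list independent of $(X,Y,\hat X_t)$, so
\[
\Pr\{X=\hat X_t,\ X\notin L_t(Y)\}\ge\phi_{a_t}(2t-2).
\]
These events are disjoint for different $t$, and each implies
$G_A\le t\le G_B$. Therefore
\[
W\ge\tfrac12\sum_{t=1}^N\phi_{a_t}(2t-2).
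\]
Choosing $a_t$ to attain $\phi(2t-2)$ and using monotonicity gives
$W\ge\Phi/4$. Choosing $a_t=a=u^2$ for all $t$ gives
$W\ge\frac14\sum_t\phi_a(t)$. As in Arikan's bound~\cite{arikan}, applying
the Cauchy--Schwarz inequality to~\eqref{eq:area} yields
\[
(1+\log N)\sum_t\phi_a(t)\ge\sum_y\Big(\sum_i\sqrt{w_i(y)}\Big)^2
=\|M^{\top}u\|^2=\sigma^2.
\]
This proves both lower bounds.

For the upper bounds, Alice's $t$-th guess is independent of $(X,G_B)$, so
whatever her strategy,
\begin{equation}\label{eq:upper}
W\le\sum_{t=1}^N\max_x\Pr\{X=x,\ G_B\ge t\}.
\end{equation}
Let Bob go through random lists attaining~\eqref{eq:dual} with sizes
$1,2,4,\dots$ in turn. He completes the list of size $2^j$ within
$2^{j+1}-1$ guesses, so each term with $2^{j+1}\le t<2^{j+2}$ is at most
$\phi(2^j)$. For $j\ge1$ we have
$2^{j-1}\phi(2^j)\le\sum_{2^{j-1}<t\le2^j}\phi(t)$, and hence
\[
W\le\phi(0)+\sum_{j\ge0}2^{j+1}\phi(2^j)\le4\Phi.
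\]
If Bob instead guesses in decreasing order of $Q(x|y)$, then $G_B\ge t$
implies $Q(X|Y)\le1/t$. By~\eqref{eq:factor}, the $t$-th term
of~\eqref{eq:upper} is at most $\max_x\sum_y\sigma^2Q(y|x)/t=\sigma^2/t$.
Summing over $t$ completes the proof.
\end{proof}

For i.i.d.\ pairs, the matrix is $M^{\otimes n}$, so~\eqref{eq:spectral}
locates $V_n$ within a factor $O(n)$ of $\sigma^{2n}$. We now
use~\eqref{eq:four} to find its exact order. Call a connected $P$
\emph{singular} if $Q(x|y)$, restricted to $\supp(P)$, is a function of $x$
alone or of $y$ alone. This forces $P(x,y)$ to factor on its support, so a
dependent pair with full support is never singular. The name follows an
analogous dichotomy for random-coding bounds due to Altu\u{g} and
Wagner~\cite{aw}.

We use the Kolmogorov--Rogozin inequality~\cite{rogozin} in the following
form. Let $S$ be a sum of independent real random variables, $k$ of which
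give probability at most $1-\delta$ to every interval of length $\delta$.
Then $S$ gives probability at most $C_\delta/\sqrt k$ to every unit
interval, where $C_\delta$ depends only on $\delta$.

\begin{theorem}[Exact order for i.i.d.\ sources]\label{thm:order}
Let $(X_i,Y_i)$ be i.i.d.\ with a connected distribution $P$. Then
\[
V_n=\begin{cases}
\Theta(\sigma^{2n})&\text{if $P$ is singular},\\
\Theta(\sigma^{2n}/\sqrt n)&\text{otherwise}.
\end{cases}
\]
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:oneshot}, it suffices to estimate $\Phi$ for the
$n$-length source and large $n$. Extend $P$ and $Q$ to sequences as
products. On the support, let $\imath(x,y)=-\log Q(x|y)$ and
$\imath(\xvec,\yvec)=\sum_i\imath(x_i,y_i)$.

\emph{Lower bounds.} By~\eqref{eq:factor},
\begin{equation}\label{eq:square}
Q_X(\xvec)P(\xvec,\yvec)=\sigma^{2n}Q_Y(\yvec)\,Q(\xvec|\yvec)^2.
\end{equation}
Fix $\yvec$, let $q_1\ge q_2\ge\cdots$ be the values of $Q(\cdot|\yvec)$,
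and for integers $k$ let $m_k(\yvec)$ be the $Q(\cdot|\yvec)$-probability
that $k\le\imath<k+1$. Two values belonging to the same $k$ differ by a
factor of at most $e$, so
\[
\sum_i i\,q_i^2\ge\frac12\sum_{i,j}\min\{q_i,q_j\}^2
\ge\frac1{2e}\sum_km_k(\yvec)^2.
\]
The variance of $\imath$ under $Q(\cdot|\yvec)$ is at most $Cn$. By
Chebyshev's inequality, half of the mass lies in $O(\sqrt n)$ values of $k$,
and so $\sum_km_k(\yvec)^2\ge c/\sqrt n$ by Cauchy--Schwarz. Taking $a=Q_X$
in~\eqref{eq:area} gives $\Phi\ge c\,\sigma^{2n}/\sqrt n$. If $\imath$
depends on $y$ alone, then $\sum_km_k(\yvec)^2=1$, and we get
$\Phi\ge\sigma^{2n}/(2e)$.

If $\imath$ depends on $x$ alone, let
$B_k=\{\xvec:k\le\imath(\xvec)<k+1\}$ and
$\bar m_k=Q_X(B_k)=\bbE_Q\,m_k(\Yvec)$. For each $k$ with $\bar m_k>0$, take
$a=Q_X(\cdot\mid B_k)$. A $t$-list covers at most $te^{-k}$ of the mass
$m_k(\yvec)$, so~\eqref{eq:square} gives
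\[
\phi(t)\ge\frac{\sigma^{2n}}{\bar m_k}\,e^{-k-1}(\bar m_k-te^{-k})
\ge\tfrac12\sigma^{2n}e^{-k-1}
\qquad\text{for }0\le t\le\tfrac12\bar m_ke^k.
\]
The largest of any set of distinct numbers $e^{-k}$ is at least half of
their sum. Applying this for each $t$ and summing over $t$, we obtain
$\Phi\ge\sum_k\frac14\sigma^{2n}e^{-k-1}\cdot\frac12\bar m_ke^k
=\sigma^{2n}/(8e)$.

\emph{Upper bounds.} Set $\alpha=0$ if $\imath$ depends on $y$ alone and
$\alpha=\frac12$ otherwise. Set $\beta=0$ if $\imath$ depends on $x$ alone
and $\beta=\frac12$ otherwise. Let $h=H_Q(X|Y)$.

If $\alpha=\beta=0$, then $\imath(x,y)\equiv h$ by connectedness. Each
$\yvec$ is then compatible with $e^{nh}$ sequences, and
$\phi(0)=\sigma^{2n}e^{-nh}$ by~\eqref{eq:factor}, so $\Phi\le\sigma^{2n}$.
In the remaining cases $|\calX|\ge2$, and it is enough to prove
\begin{equation}\label{eq:goal}
\Phi=O\big(n^{1/2-\alpha-\beta}\sigma^{2n}\big).
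\end{equation}
Call a pair $(\xvec,\yvec)$ in the support \emph{central} if its joint type
is at least $Q/2$ entrywise. We build one list for the non-central pairs and
another for the central ones.

For $t\ge1$, let $U_t(\yvec)$ be the union of the conditional type classes
of size at most $t/\kappa$. This is a $t$-list, and a pair of type $R$ that
it misses has $e^{nH_R(X|Y)}>t/\kappa$. For fixed $\xvec$, the missed pairs
of type $R$ thus have total probability at most
\[
e^{-n[D(R\|P)+H_R(X)]}\le\frac{\kappa}{t}\,e^{-n[D(R\|P)+I_R(X;Y)]}.
\]
Since $Q$ is the unique minimizer in~\eqref{eq:E}, compactness shows that
the last bracket is at least $E+c$ for all non-central types. Hence, for
every $\xvec$, the non-central pairs missed by $U_t$ have probability at
most $\kappa^2e^{-cn}\sigma^{2n}/t$.

For the central pairs, choose a single-letter function $\gamma$ on
$\supp(P)$ such that
\begin{equation}\label{eq:gamma}
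\bbE_Q[\imath-\gamma\mid Y=y]=h,\qquad
\bbE_Q[\imath+\gamma\mid X=x]=h\qquad\text{for all }x,y.
\end{equation}
These equations prescribe the row and column sums of $Q(x,y)\gamma(x,y)$,
and both sets of sums total zero. They can therefore be solved on a spanning
tree of the support graph, by removing one leaf at a time.

For each integer $\ell$, let $d_\ell=|\ell-nh|/\sqrt n$, and choose
$\tau=\pm1/\sqrt n$ with $\tau(\ell-nh)=d_\ell$. Put $s=\imath+\tau\gamma$,
$S=\sum_is(x_i,y_i)$, and
\[
L_\ell(\yvec)=\{\xvec:(\xvec,\yvec)\text{ is central and }S\le\ell\}.
\]
Taylor expansion and~\eqref{eq:gamma} give the single-letter estimates
\[
\bbE_Q\big[e^{\imath-(1-\tau)s}\mid Y=y\big]=e^{\tau h+O(1/n)},\qquad
\bbE_Q\big[e^{-\imath+(1+\tau)s}\mid X=x\big]=e^{\tau h+O(1/n)}.
\]
Let $\bbE'$ and $\bbE''$ denote expectations under the product distributions
obtained by reweighting each letter of $Q(\cdot|\yvec)$ and
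$Q(\cdot|\xvec)$, respectively, by these two exponentials and normalizing.
Then
\begin{align*}
|L_\ell(\yvec)|
&\le\bbE_Q\big[e^{\imath(\Xvec,\yvec)}\indic\{S\le\ell\}\mid\yvec\big]
\le Ce^{n\tau h}\,\bbE'\big[e^{(1-\tau)S}\indic\{S\le\ell\}\big],\\
\sigma^{-2n}\sum_{\yvec:S>\ell}P(\xvec,\yvec)
&=\bbE_Q\big[e^{-\imath(\xvec,\Yvec)}\indic\{S>\ell\}\mid\xvec\big]
\le Ce^{n\tau h}\,\bbE''\big[e^{-(1+\tau)S}\indic\{S>\ell\}\big].
\end{align*}
We need these bounds only for sequences $\yvec$ and $\xvec$ that belong to
some central pair, and such sequences contain every letter at least $cn$
times. If $\alpha=\frac12$, then $\imath(\cdot,y)$ is non-constant for some
letter $y$. Since $\tau\to0$, the corresponding summands of $S$ satisfy the
Kolmogorov--Rogozin hypothesis with a fixed $\delta>0$ for large $n$. For
either value of $\alpha$, then, $S$ gives probability at most $Cn^{-\alpha}$
to every unit interval under the first product distribution. In the same
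way, it gives probability at most $Cn^{-\beta}$ under the second. Summing
geometric series over unit intervals, we find that every $L_\ell(\yvec)$ has
size at most $t_\ell$, and that for every $\xvec$ the central pairs missed
by $L_\ell$ have probability at most $r_\ell$, where
\[
t_\ell\coloneqq Cn^{-\alpha}e^{\ell-d_\ell},\qquad
r_\ell\coloneqq Cn^{-\beta}\sigma^{2n}e^{-\ell-d_\ell},
\]
with $C$ independent of $\ell$.

For $n\ge4$ we have $e^{1/2}\le t_{\ell+1}/t_\ell\le e^{3/2}$, so each
integer $t\ge1$ lies in exactly one interval $[t_\ell,t_{\ell+1})$. Using
the list $U_t\cup L_\ell$ in~\eqref{eq:dual} gives
\[
\phi(2t+1)\le\phi(2t)\le r_\ell+\kappa^2e^{-cn}\sigma^{2n}/t.
\]
Summing over $t\le|\calX|^n$,
\[
\Phi\le2\phi(0)+2\sum_\ell t_{\ell+1}r_\ell
+2\kappa^2(1+n\log|\calX|)\,e^{-cn}\sigma^{2n}.
\]
Since $\sum_\ell e^{-2d_\ell}=O(\sqrt n)$, the middle term
obeys~\eqref{eq:goal}. The last term is exponentially smaller than
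$\sigma^{2n}$. So is $\phi(0)=(\max_xP_X(x))^n$: by connectedness each $x$
has a neighbor $y$ with $Q(x|y)<1$, whence
$P_X(x)=\sigma^2\sum_yQ(y|x)Q(x|y)<\sigma^2$. This proves~\eqref{eq:goal}.
\end{proof}

Bob attains the exponent $E$ by sorting according to $Q_{X|Y}$. We next find
what he loses by keeping to the likelihood order, which would be optimal
against every fixed deadline.

\begin{theorem}[Exponent of the likelihood order]\label{thm:likelihood}
Let $(X_i,Y_i)$ be i.i.d.\ with distribution $P$, and let Bob use the
likelihood order, breaking ties uniformly at random. Then the winning
probability of Alice's best response has exponent
\begin{equation}\label{eq:EL}
E_{\mathrm L}=\inf_R\Big[D(R\|P)+\big|H_R(X)-g(R)\big|^+\Big].
\end{equation}
We have $E/2\le E_{\mathrm L}\le E$, and no constant larger than $1/2$ works
for all finite alphabets. If $P$ is connected, then $E_{\mathrm L}=E$ if and
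only if $Q_{X|Y}=P^{(\lambda)}_{X|Y}$ for some $\lambda\ge0$.
\end{theorem}

\begin{proof}
Given the joint type $R$, now let $N_B$ be the number of sequences at least
as likely as $\Xvec$ given $\Yvec$. Then $G_B\le N_B$, and random
tie-breaking gives $\Pr\{G_B>N_B/2\mid R\}\ge\frac12$. Also
$N_B\doteq e^{ng_n(R)}$, where $g_n$ is defined like $g$ with $R'$
restricted to $n$-types. By the proof of Proposition~\ref{prop:types},
Alice's best response wins with probability
\[
\doteq\max_R\exp\big(-n\big[D(R\|P)+|H_R(X)-g_n(R)|^+\big]\big).
\]
As $g_n\le g$, \eqref{eq:EL} follows once we show that
$\liminf g_n(R_n)\ge g(R)$ for $n$-types $R_n\to R$ with the same support as
$R$. Let $R'$ attain $g(R)$. Round it, within its support, to $n$-types
$R'_n\to R'$ having the $Y$-marginal of $R_n$. If $R$ is carried by pairs in
which $x$ maximizes $P_{X|Y}(\cdot|y)$, then so is $R'$, and
$R'_n\succeq R_n$. Otherwise, before rounding, mix into $R'$ an arbitrarily
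small amount of a distribution carried by such pairs and having marginal
$R_Y$. The inequality defining $R'\succeq R$ becomes strict, so
$R'_n\succeq R_n$ for large $n$. In both cases the claim follows from the
continuity of entropy.

The first inequality in~\eqref{eq:g} and~\eqref{eq:E} give
$E_{\mathrm L}\le E$. The second, with $\lambda=1$, gives
$g(R)\le H_R(X|Y)+D(R\|P)$. The bracket in~\eqref{eq:EL} is therefore at
least $\max\{D(R\|P),I_R(X;Y)\}\ge E/2$.

To see that $1/2$ is sharp, let $k\ge2$ and let $Y=(J,J')$ be uniform on
$\{1,\dots,k\}^2$. Given $Y$, let $X=J$ with probability $1/(k+1)$, and
otherwise let $X$ be uniform on $k-1$ new symbols used only for this value
of $Y$. Every row of $M^{\top}M$ sums to $k^{-2}(1+\frac{k-1}{k+1})$, so
$E=\log\frac{k(k+1)}2$. Let $R$ be $P$ conditioned on $X=J$. Since $J$ is
the least likely of Bob's $k$ candidates, $g(R)=\log k=H_R(X)$. Thus
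$E_{\mathrm L}\le D(R\|P)=\log(k+1)$, and $E_{\mathrm L}/E\to\frac12$ as
$k\to\infty$.

Finally, let $P$ be connected. If $Q_{X|Y}=P^{(\lambda)}_{X|Y}$, then
by~\eqref{eq:g} and~\eqref{eq:factor} the bracket in~\eqref{eq:EL} is at
least
\[
D(R\|P)+H_R(X)+\bbE_R\log Q(X|Y)=E+D(R_{Y|X}\|Q_{Y|X}|R_X)\ge E.
\]
Conversely, suppose $E_{\mathrm L}=E$. If $X$ and $Y$ are independent, then
$Q=P$ and $\lambda=1$ works. Otherwise $I_Q(X;Y)>0$ by~\eqref{eq:factor}. We
must then have $g(Q)=H_Q(X|Y)$, or else $R=Q$ would make the bracket smaller
than $E$. So $Q$ maximizes the conditional entropy subject to the affine
constraints $R'\succeq Q$. Since $Q$ is positive on $\supp(P)$, the
Karush--Kuhn--Tucker conditions give $\lambda\ge0$ and a function $b$ with
$\log Q(x|y)=\lambda\log P_{X|Y}(x|y)+b(y)$ on $\supp(P)$, as required.
\end{proof}

\begin{remark}
For a dependent pair with full support, $E_{\mathrm L}=E$ exactly when $u$
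is constant. Indeed, $Q(x|y)\propto u(x)\sqrt{P(x,y)}$, and a tilt with
$\lambda\ne\frac12$ would make $P$ a product. For binary $X$, the vector $u$
is constant exactly when $X$ is uniform. So for biased bits seen through a
binary symmetric channel with crossover probability in $(0,\frac12)$, the
likelihood order loses exponentially more often than necessary.
\end{remark}

Theorem~\ref{thm:oneshot} also covers sources with memory. If the channel is
memoryless, $MM^{\top}$ couples two copies of the secret letter by letter.
If the secret is a Markov chain, the powers of $MM^{\top}$ then describe a
planar array with nearest-neighbor interactions. A related gain of one
dimension appears in the study of bulk entanglement spectra~\cite{hfq}.

We use Onsager's theorem~\cite{onsager}. For $K_1,K_2>0$, let
\[
\Xi_{n,k}=\sum_{x\in\{\pm1\}^{n\times k}}
\exp\Big(K_1\sum_{i<n,\,j\le k}x_{i,j}x_{i+1,j}
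+K_2\sum_{i\le n,\,j<k}x_{i,j}x_{i,j+1}\Big).
\]
As $n,k\to\infty$, the quantity $\frac1{nk}\log\Xi_{n,k}$ converges to
\begin{equation}\label{eq:onsager}
f=\log2+\frac1{2\pi^2}\int_0^\pi\!\!\int_0^\pi
\log\big(\cosh2K_1\cosh2K_2-\sinh2K_1\cos\omega-\sinh2K_2\cos\omega'\big)
\,d\omega\,d\omega'.
\end{equation}
The choice of boundary conditions is immaterial, since it changes
$\log\Xi_{n,k}$ by $O(n+k)$.

\begin{theorem}[Race exponent for a binary Markov source]\label{thm:ising}
Let $\Xvec$ be the stationary Markov chain on $\{\pm1\}$ that repeats its
previous symbol with probability $(1+\theta)/2$, where $\theta\in(0,1)$. Let
Bob observe it through a memoryless channel, not necessarily symmetric, with
Bhattacharyya parameter
$z=\sum_y\sqrt{P_{Y|X}(y|1)P_{Y|X}(y|{-1})}\in(0,1)$. Then
\begin{equation}\label{eq:ising}
\lim_{n\to\infty}-\tfrac1n\log V_n=E(\theta,z)\coloneqq
-\frac1\pi\int_0^\pi\log
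\frac{|1-\theta ze^{\mathrm i\omega}|+|\theta-ze^{\mathrm i\omega}|}{2}
\,d\omega.
\end{equation}
This function is symmetric in $\theta$ and $z$, and real analytic for
$z\ne\theta$. For fixed $\theta$,
\[
-\frac{\partial^2E}{\partial z^2}=\Theta\Big(\log\frac1{|z-\theta|}\Big)
\qquad\text{as }z\to\theta.
\]
\end{theorem}

\begin{proof}
Let $M_n$, $\sigma_n$ and $u_n$ be the matrix, singular value and left
singular vector associated with $(\Xvec,\Yvec)$. By~\eqref{eq:spectral} with
$N=2^n$, it suffices to find the limit of $\frac1n\log\sigma_n^2$. Define
$K_1,K_2>0$ by $\tanh K_1=\theta$ and $e^{-2K_2}=z$. Then
\[
P_{\Xvec}(\xvec)=\frac12\prod_{i<n}\frac{e^{K_1x_ix_{i+1}}}{2\cosh K_1},
\qquad
(M_nM_n^{\top})(\xvec,\xvec')=\sqrt{P_{\Xvec}(\xvec)P_{\Xvec}(\xvec')}\,
\prod_{i\le n}e^{K_2(x_ix_i'-1)}.
\]
With the unit vector $\psi=\sqrt{P_{\Xvec}}$, expanding the matrix product
gives
\[
\psi^{\top}(M_nM_n^{\top})^{k-1}\psi
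=2^{-k}(2\cosh K_1)^{-(n-1)k}e^{-K_2n(k-1)}\,\Xi_{n,k}.
\]
The left side lies between $(\psi^{\top}u_n)^2\sigma_n^{2(k-1)}$ and
$\sigma_n^{2(k-1)}$, and $\psi^{\top}u_n>0$. Take logarithms, divide by
$nk$, and let $k\to\infty$ and then $n\to\infty$. We obtain
\[
\lim_{n\to\infty}\tfrac1n\log\sigma_n^2=f-\log(2\cosh K_1)-K_2
=f-\log2+\tfrac12\log\big((1-\theta^2)z\big).
\]
Put $p=|1-\theta ze^{\mathrm i\omega}|$ and
$q=|\theta-ze^{\mathrm i\omega}|$. The argument of the logarithm in the
integral~\eqref{eq:onsager}, multiplied by $(1-\theta^2)z$, equals
\[
\tfrac12(1+\theta^2)(1+z^2)-2\theta z\cos\omega
-\tfrac12(1-\theta^2)(1-z^2)\cos\omega'
=p^2\sin^2\tfrac{\omega'}2+q^2\cos^2\tfrac{\omega'}2.
\]
The right side is
$\big|\frac{p+q}2-\frac{p-q}2e^{\mathrm i\omega'}\big|^2$, so by Jensen's
formula its logarithm has integral $2\pi\log\frac{p+q}2$ over
$\omega'\in[0,\pi]$. This proves~\eqref{eq:ising}.

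We have $p\ge1-\theta z>0$ and
$q^2=(z-\theta)^2+4\theta z\sin^2(\omega/2)$, which gives the symmetry and
the analyticity for $z\ne\theta$. Further, $|\partial_zq|\le1$ and
$\partial_z^2q=\theta^2\sin^2\omega/q^3$, while the first two derivatives of
$p$ are bounded near $z=\theta$. Thus
\[
-\frac{\partial^2E}{\partial z^2}
=\frac1\pi\int_0^\pi\frac{\theta^2\sin^2\omega}{(p+q)\,q^3}\,d\omega+O(1).
\]
The integrand is bounded for $\omega\ge1$, and is of order
$\omega^2/((z-\theta)^2+\omega^2)^{3/2}$ for $\omega\le1$. Its integral is
therefore of order $\log(1/|z-\theta|)$.
\end{proof}

\begin{remark}
Larger alphabets give a sharper transition. Let the secret be $m$-ary, with
a uniform first symbol, and let each later symbol copy its predecessor with
probability $\theta$ and be drawn uniformly otherwise. Let the channel erase
with probability $\epsilon$. The same expansion gives the exponent
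\[
\log\frac{m}{\epsilon(1-\theta)}
-f_m\Big(\frac{m\theta}{1-\theta},\frac{1-\epsilon}{\epsilon}\Big),
\]
where $f_m(b_1,b_2)$ is the limiting log-partition function per site of the
square-lattice Potts model with edge weights $1+b_j\indic\{x=x'\}$ in
direction $j$. For $m\ge5$, the function $b\mapsto f_m(b,b)$ is not
differentiable at $b=\sqrt m$, by~\cite{dghmt} together
with~\cite[Sec.~4.5]{grimmett}. Hence the exponent, as a function of
$(\theta,\epsilon)$, is not differentiable at
$\theta=\epsilon=1/(1+\sqrt m)$.
\end{remark}

\section{Application to password recovery}

We return to the wallet of the introduction. Let the password have i.i.d.\
characters from an alphabet of size $m\ge2$. The owner, Bob, has forgotten
each character independently with probability $\epsilon\in(0,1)$, and the
thief, Alice, knows only $P_X$ and $\epsilon$. Here $P$ is connected, and
\[
MM^{\top}=(1-\epsilon)\operatorname{diag}(P_X)
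+\epsilon\sqrt{P_X}\sqrt{P_X}^{\,\top}.
\]
Solving the eigenvector equation shows that $\sigma^2$ is the unique number
larger than $(1-\epsilon)\max_xP_X(x)$ for which the weights
\[
Q(x\mid\text{forgotten})=\frac{\epsilon P_X(x)}{\sigma^2-(1-\epsilon)P_X(x)}
\]
sum to one. By Theorem~\ref{thm:oneshot}, an owner who ranks the completions
of his password by the product of these weights loses with probability at
most $(1+n\log m)\sigma^{2n}$. This holds for every $n$, even if the thief
knows his rule.

The logarithm of the weight is strictly increasing and strictly convex in
$\log P_X(x)$. By the first property, $P$ is singular only for uniform
$P_X$, so otherwise $V_n=\Theta(\sigma^{2n}/\sqrt n)$. By the second, the
weights are not a tilt of $P_X$ once $P_X$ takes three distinct values. In
that case the likelihood order has a strictly worse exponent.

For the example of~\cite{gmt}, namely a Zipf law $P_X(x)\propto x^{-0.8}$ on
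$m=100$ characters with $\epsilon=0.5$, we find $\sigma^2\approx0.517$, an
exponent of about $0.95$ bits per character. With $n=29$ characters, the
bound above keeps the thief's chance of being first below $10^{-6}$.

\section{Conclusion}

For any finite source, the probability that an uninformed guesser beats an
informed one is within a factor of four of a sum of reweighted guesswork
tails, and within a logarithmic factor of a squared singular value. These
two descriptions give its exact order for connected i.i.d.\ pairs and its
exponent for a symmetric binary Markov source with a memoryless channel. The
order that is optimal against every deadline need not attain the optimal
exponent against an opponent. We have not determined the leading constant in
Theorem~\ref{thm:order}. It also remains open whether
Theorem~\ref{thm:oneshot} extends to two privately informed guessers, since
Alice's past guesses then no longer form a list that Bob could have made.

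\begin{thebibliography}{DGHMT21}

\bibitem[AM98]{am}
E.~Arikan and N.~Merhav. Guessing subject to distortion.
\emph{IEEE Trans. Inf. Theory} 44(3), 1998.

\bibitem[Ari96]{arikan}
E.~Arikan. An inequality on guessing and its application to sequential
decoding. \emph{IEEE Trans. Inf. Theory} 42(1), 1996.

\bibitem[AW14]{aw}
Y.~Altu\u{g} and A.~B. Wagner. Refinement of the random coding bound.
\emph{IEEE Trans. Inf. Theory} 60(10), 2014.

\bibitem[BCCDM19]{beirami}
A.~Beirami, R.~Calderbank, M.~M. Christiansen, K.~R. Duffy, and M.~M\'edard.
A characterization of guesswork on swiftly tilting curves.
\emph{IEEE Trans. Inf. Theory} 65(5), 2019.

\bibitem[BHS20]{bavly}
G.~Bavly, Y.~Heller, and A.~Schreiber. Social welfare in search games with
asymmetric information. MPRA Paper 102897, 2020.

\bibitem[CD13]{cd}
M.~M. Christiansen and K.~R. Duffy. Guesswork, large deviations, and Shannon
entropy. \emph{IEEE Trans. Inf. Theory} 59(2), 2013.

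\bibitem[CK11]{ck}
I.~Csisz\'ar and J.~K\"orner. \emph{Information Theory: Coding Theorems for
Discrete Memoryless Systems}. 2nd ed., Cambridge University Press, 2011.

\bibitem[DGHMT21]{dghmt}
H.~Duminil-Copin, M.~Gagnebin, M.~Harel, I.~Manolescu, and V.~Tassion.
Discontinuity of the phase transition for the planar random-cluster and
Potts models with $q>4$. \emph{Ann. Sci. \'Ec. Norm. Sup\'er.} 54(6), 2021.

\bibitem[GMT26]{gmt}
A.~Girish, A.~P. Motter, and E.~Telatar. Tail exponents of conditional
guesswork via the method of types. arXiv:2608.17949, 2026.

\bibitem[Gri06]{grimmett}
G.~Grimmett. \emph{The Random-Cluster Model}. Springer, 2006.

\bibitem[HFQ14]{hfq}
T.~H. Hsieh, L.~Fu, and X.-L. Qi. Tensor network implementation of bulk
entanglement spectrum. \emph{Phys. Rev. B} 90, 2014.

\bibitem[IKL+11]{duel}
N.~Immorlica, A.~T. Kalai, B.~Lucier, A.~Moitra, A.~Postlewaite, and
M.~Tennenholtz. Dueling algorithms. \emph{Proc. ACM STOC}, 2011.
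arXiv:1101.2883.

\bibitem[LP19]{lp}
A.~Lapidoth and C.~Pfister. Two measures of dependence.
\emph{Entropy} 21(8), 2019. arXiv:1607.02330.

\bibitem[Mas94]{massey}
J.~L. Massey. Guessing and entropy. \emph{Proc. IEEE ISIT}, 1994.

\bibitem[MC20]{mc}
N.~Merhav and A.~Cohen. Universal randomized guessing with application to
asynchronous decentralized brute-force attacks.
\emph{IEEE Trans. Inf. Theory} 66(1), 2020. arXiv:1811.04363.

\bibitem[Ons44]{onsager}
L.~Onsager. Crystal statistics. I. A two-dimensional model with an
order-disorder transition. \emph{Phys. Rev.} 65, 1944.

\bibitem[Rog61]{rogozin}
B.~A. Rogozin. An estimate for concentration functions.
\emph{Theory Probab. Appl.} 6(1), 1961.

\bibitem[SHBCM20]{salamatian}
S.~Salamatian, W.~Huleihel, A.~Beirami, A.~Cohen, and M.~M\'edard.
Centralized vs decentralized targeted brute-force attacks: Guessing with
side-information. arXiv:2008.12823, 2020.

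\bibitem[TH18]{th}
M.~Tomamichel and M.~Hayashi. Operational interpretation of R\'enyi
information measures via composite hypothesis testing against product and
Markov distributions. \emph{IEEE Trans. Inf. Theory} 64(2), 2018.

\end{thebibliography}

\end{document}
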